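# Accuracy versus power in cross-validated two-sample testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cross-validated accuracy is often used both to measure the quality of a classifier and to test whether two distributions differ. We determine how well it can do both jobs at once for high-dimensional Gaussian mean shifts. Kim, Ramdas, Singh and Wasserman showed that linear discriminant analysis (LDA) with one balanced split has asymptotic relative efficiency (ARE) $1/\sqrt\pi$ against the oracle Hotelling test. We find the largest ARE compatible with each level of accuracy, over all learning algorithms and all cross-validation schemes that hold out both classes and give a regular statistic. The answer has a phase transition. Full efficiency is possible if and only if the classifier's advantage over chance is at most $r_*$ times the best possible advantage. The threshold does not depend on the training fraction. It is given by the best constant in a dimension-free Gaussian inequality, and we prove that $0.931<r_*<0.949$.

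**Keywords:** classification accuracy, two-sample testing, cross-validation, Hotelling's test, Wiener chaos.

## 1. Introduction

A data analyst who reports that a classifier beats chance under cross-validation is making two statements. One concerns *prediction*: the classifier has a certain accuracy. The other concerns *testing*: the two classes have different distributions. It is tempting to assume that the classifier that best supports the first statement also best supports the second.

Kim, Ramdas, Singh and Wasserman (2021), henceforth KRSW, computed the power of this test for LDA with a single split. They left open the behavior of accuracy averaged over many splits, and asked whether other classification rules could reach the optimal power. We study the following question: *how accurate can a classifier be if its cross-validated accuracy is to be as powerful as Hotelling's test?*

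### 1.1 Practical motivation

In applications such as brain decoding, one accuracy figure serves as both the effect size and the test statistic. A learner that gained power by giving up most of its accuracy would be of little use there. The relevant object is therefore the whole trade-off between the two.

### 1.2 Overview of the main results

Let $\kappa$ be the fraction of the data used for training. Let $r$ be the classifier's advantage over chance, divided by that of LDA at the same training size.

- **Lower bound for all classifiers (Theorem 3.1):** Every regular cross-validated accuracy test has ARE at most $\mathrm{eff}_\kappa(r)$, which is defined by a convex program. No linearity, symmetry or stability of the learner is assumed.
- **Matching construction (Theorem 4.1):** For every $\kappa$ and $r$, the ensemble accuracy of some randomized learner attains this bound.
- **Threshold for full efficiency (Theorems 5.1 and 5.2):** We have $\mathrm{eff}_\kappa(r)=1$ exactly when $r\le r_*$. We give a variational formula for $r_*$ and show that $0.931<r_*<0.949$.
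- **The cost of optimal accuracy (Proposition 5.1):** Above $r_*$ the efficiency decreases strictly, down to $\sqrt{2\kappa/(\kappa+\arcsin\kappa)}$ at $r=1$. For leave-pair-out cross-validation this is $2/\sqrt{\pi+2}\approx0.882$.

All results hold as the sample size and dimension grow at any relative rate.

### 1.3 Interpreting the results

There are two messages.

1. Binary predictions and held-out evaluation need not cost any power. A learner can keep 93% of the optimal advantage over chance while its accuracy is asymptotically equivalent to Hotelling's statistic.
2. The two goals do conflict. No learner that keeps 95% of the optimal advantage gives a fully efficient regular test, however many splits are averaged.

Our learner is designed to show that the bound is sharp. We do not propose it for practical use.

### 1.4 Related work

Classifier-based tests go back at least to Friedman (2004); see also Lopez-Paz and Oquab (2017). Averaging over all splits was proposed by Gagnon-Bartsch and Shem-Tov (2019) and by KRSW. In simulations, Rosenblatt et al. (2021) found that smoother resampling improves power but falls short of location tests. Gerber, Han and Polyanskiy (2023) proved that held-out accuracy tests achieve minimax or near-minimax rates in several models. They also observed that training for accuracy need not be best for testing. Their results do not track constants.

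Recent work on cross-validation studies how large its error can be in the worst case (Nachum, Urbanke and Weinberger, 2026; Du et al., 2026; Pintelas, 2026). Pintelas also derives exact variances for regression estimators, and shows that the variance depends on the effect of exchanging a test point with a training point. We need the *smallest* variance compatible with a given accuracy. We know of no earlier sharp bound of this kind.

Our tree polynomials are the Fourier diagrams of Jones and Pesenti (2024), and Lemma B.1 adapts their limit theorem from Wigner matrices to Gram matrices. Related expansions appear in Bayati, Lelarge and Montanari (2015) and Montanari and Wein (2022). Our view of held-out predictions as a bounded flow is inspired by the one-inclusion graph of Haussler, Littlestone and Warmuth (1994). The duality between bounded flows and $L^1$ inequalities is classical; see Bourgain and Brezis (2003).

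**Paper outline.** Section 2 sets up the problem. Section 3 gives the lower bound, Section 4 the construction, and Section 5 the threshold. Open problems and all proofs are in the appendices.

**Notation.** We write $\phi,\Phi$ for the standard normal density and distribution function, $\bar\Phi=1-\Phi$, and $z_\alpha=\bar\Phi^{-1}(\alpha)$. The Euclidean norm is $\|\cdot\|$, the $L^2$ norm of a random variable is $\|\cdot\|_2$, and $\Rightarrow$ denotes convergence in distribution. A tree $t$ has $|t|$ vertices and $\mathrm{aut}(t)$ automorphisms. Automorphisms of a rooted tree fix the root. Trees are finite and taken up to isomorphism.

## 2. Background

### 2.1 Two-sample mean testing

We observe independent samples $X_1,\dots,X_m\sim\mathcal N_d(\mu_0,\Sigma)$ and $Y_1,\dots,Y_m\sim\mathcal N_d(\mu_1,\Sigma)$, where $n=2m$ and $d$ both tend to infinity. As in the oracle setting of KRSW, $\Sigma$ is known, so we take $\Sigma=I$. The lower bound applies in particular to procedures that do not use this knowledge.

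Let $\delta=\mu_1-\mu_0$, let $\hat\delta$ be its sample version, and put
$$h_n=\frac{n\|\delta\|^2}{\sqrt{32d}},\qquad U_n=\frac{n\|\hat\delta\|^2/4-d}{\sqrt{2d}}.$$
If $h_n\to h<\infty$, then $U_n\Rightarrow\mathcal N(h,1)$. The oracle Hotelling test therefore has limiting power $\Phi(-z_\alpha+h)$, which is the minimax power (KRSW, Section 3).

### 2.2 Cross-validated accuracy

A *split* holds out a nonempty set $I_0$ of the $X$'s and a nonempty set $I_1$ of the $Y$'s. A classifier $C:\mathbb R^d\to\{-1,1\}$, with $+1$ standing for class $Y$, is trained on the rest. It may be any measurable function of the training data, the split, and auxiliary randomness.

A *procedure* averages the balanced held-out errors of finitely many splits $s$, with nonnegative weights $\omega_s$ that sum to one. The splits and weights are independent of the data. Writing $\widehat E$ for this average, the test statistic is
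$$T_n=\sqrt n\,(1-2\widehat E)=\frac{\sqrt n}{2}\sum_s\omega_s\Big\{\frac1{|I_{1,s}|}\sum_{j\in I_{1,s}}C_s(Y_j)-\frac1{|I_{0,s}|}\sum_{i\in I_{0,s}}C_s(X_i)\Big\}.\tag{1}$$
The procedure has *training fraction* $\kappa\in(0,1]$ if every training set has at most $(\kappa+o(1))n$ points.

This covers sample splitting, repeated stratified $k$-fold cross-validation and leave-pair-out. Both classes must be held out because the class sizes are fixed. If a single point were held out, the training counts would reveal its label.

### 2.3 Assumptions

Let $\mathbb E_0$ denote expectation under $\mu_0=\mu_1=0$. We call a procedure *regular* if it satisfies:

- **(A1)** *Local asymptotic normality:* there are $b,v>0$ such that $T_n\Rightarrow\mathcal N(bh,v)$ along every parameter sequence with $h_n\to h\in[0,\infty)$.
- **(A2)** *Bounded null variance:* $\sup_n\mathbb E_0T_n^2<\infty$.

Assumption (A1) is the usual setting for an ARE. The test has limiting power $\Phi(-z_\alpha+bh/\sqrt v)$, so in the convention of KRSW,
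$$\mathrm{ARE}=b/\sqrt v.$$
By Jensen's inequality, (A2) holds for every learner when each split holds out at least a fixed fraction of both classes.

The slope $b$ measures true accuracy. Let $\bar{\mathbb E}$ denote expectation when $\mu_1=-\mu_0=\delta/2$ and the direction of $\delta$ is uniformly distributed. Appendix B.2 shows that
$$1-\bar{\mathbb E}\widehat E=\frac12+\frac{bh}{2\sqrt n}+o(n^{-1/2}).\tag{2}$$
For LDA trained on $\kappa n$ balanced points, the error expansion of KRSW gives $b=2\sqrt{\kappa/\pi}$. We therefore define the *relative accuracy*
$$r=\frac{b}{2\sqrt{\kappa/\pi}}.$$
The test of KRSW has $\kappa=1/2$, $r=1$ and $\mathrm{ARE}=1/\sqrt\pi$.

## 3. A lower bound for general classifiers

We first describe a limiting space of classifiers. It uses three families of trees:

- $\mathcal E$ contains the rooted trees in which every vertex has an even number of children. This includes the single vertex $\bullet$.
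- $\mathcal T$ contains the unrooted trees in which every vertex has odd degree. This includes the single edge $\mathsf e$.
- $\mathcal O$ contains the rooted trees $(t,u)$ obtained by choosing a root $u$ in some $t\in\mathcal T$.

Let $W=(W_\sigma)_{\sigma\in\mathcal E}$ be independent, with $W_\sigma\sim\mathcal N(0,\mathrm{aut}(\sigma))$. Deleting the root of $\tau\in\mathcal E\cup\mathcal O$ leaves subtrees $\sigma_1,\dots,\sigma_j\in\mathcal E$. Define the Wick product
$$H_\tau=\ :\!W_{\sigma_1}\cdots W_{\sigma_j}\!:,$$
that is, the multivariate Hermite polynomial with this leading term. Then $\mathbb EH_\tau^2=\mathrm{aut}(\tau)$. The $H_\tau$ with $\tau\in\mathcal E$ form an orthogonal basis of the even square-integrable functions of $W$. Those with $\tau\in\mathcal O$ form one of the odd functions.

Informally, the root is a test point and the other vertices are training points. The variable $W_\bullet$ is the LDA score, and the other $W_\sigma$ are scores of reweighted versions of LDA.

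Let $\mathcal F$ be the set of odd functions $f$ of $W$ with $|f|\le1$. For $t\in\mathcal T$ and $r\in[0,1]$, define
$$Df(t)=\sum_{u\in t}\mathbb E[fH_{t,u}],\qquad Q_\kappa(f)=\sum_{t\in\mathcal T}\kappa^{|t|-1}\frac{Df(t)^2}{\mathrm{aut}(t)},$$
$$V_\kappa(r)=\min\big\{Q_\kappa(f):f\in\mathcal F,\ \mathbb E[fW_\bullet]=r\sqrt{2/\pi}\big\}.\tag{3}$$
The minimum is attained, since $\mathcal F$ is weakly compact in $L^2$ and $Q_\kappa$ is weakly lower semicontinuous. It is finite by Appendix B.6. The edge contributes $4\kappa r^2/\pi=b^2$ to $Q_\kappa(f)$, so for $r>0$,
$$\mathrm{eff}_\kappa(r):=\sqrt{\frac{4\kappa r^2}{\pi V_\kappa(r)}}\le1.$$

**Theorem 3.1.** *Every regular procedure with training fraction $\kappa$ has $r\le1$ and $v\ge V_\kappa(r)$. Hence $\mathrm{ARE}\le\mathrm{eff}_\kappa(r)$.*

The proof is in Appendix B.2. Keeping only the edge in (3) gives the information bound $v\ge b^2$, which holds for arbitrary statistics. The other trees measure the additional cost of using an accuracy.

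## 4. Optimality of ensemble accuracy

Choose $2\le m'\le m$ with $m'/m\to\kappa$. The ensemble estimator of KRSW averages over all splits that keep $m'-1$ training points from each class. The case $m'=m$ is leave-pair-out.

**Theorem 4.1.** *For all $\kappa,r\in(0,1]$, there is a randomized learner whose ensemble accuracy is regular, has relative accuracy $r$, and has $\mathrm{ARE}=\mathrm{eff}_\kappa(r)$. The learner is equivariant under translations and rotations. If $\mathrm{eff}_\kappa(r)=1$, then $T_n=bU_n+o_P(1)$ under the null and under every local alternative.*

The learner and the proof are in Appendix B.3.

The star with three leaves illustrates the mechanism. Taking the sign of the LDA score creates a cubic Hermite term, which is this star rooted at its center. The term adds variance and carries no signal. The same star rooted at a leaf corresponds to reweighting each training point by a quadratic function of its own score. Since $Df$ sums over all choices of root, the second term can cancel the first. Keeping $|f|\le1$ then creates larger trees, which must be canceled in turn. The next section determines when all of them can be canceled together.

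## 5. The threshold for full efficiency

Let $z\sim\mathcal N_N(0,I)$ and let $g$ be a nonzero odd polynomial on $\mathbb R^N$. Put
$$\nu=\mathbb E\nabla g(z),\qquad M=\mathbb E[\nabla g(z)\nabla g(z)^\top],\qquad J(g)=\nu^\top M^{-1/2}\nu,$$
where the inverse is taken on the range of $M$. Let $K_*$ be the smallest constant such that
$$J(g)\le K_*\,\mathbb E|g(z)|\quad\text{for all }N\text{ and all such }g.\tag{4}$$

**Theorem 5.1.** *For every $\kappa\in(0,1]$, we have $\mathrm{eff}_\kappa(r)=1$ if and only if $r\le r_*:=\sqrt{\pi/2}\,/K_*$.*

The proof is in Appendix B.4. It is not evident that $K_*$ is finite. The next result shows that it is, and locates it to within two percent.

**Theorem 5.2.** *We have $1.321<K_*<1.346$. Consequently $0.931<r_*<0.949$.*

The proof is in Appendix B.5. Our last result, proved in Appendix B.6, describes the curve above the threshold.

**Proposition 5.1.** *The function $\mathrm{eff}_\kappa$ is continuous on $(0,1]$ and strictly decreasing on $[r_*,1]$, with*
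$$\mathrm{eff}_\kappa(1)=\sqrt{\frac{2\kappa}{\kappa+\arcsin\kappa}}.$$

For $\kappa=1$, $0.9$ and $0.5$, this is about $0.882$, $0.944$ and $0.988$. Optimally accurate learners thus approach full efficiency only as $\kappa\to0$, where they keep a vanishing share of the advantage available from the full sample. In contrast, learners with $r=0.93$ can be exactly efficient at every $\kappa$, including $\kappa=1$.

## 6. Conclusion

We determined the trade-off between accuracy and power for regular cross-validated accuracy tests of a Gaussian mean shift. The constant $1/\sqrt\pi$ can be raised to one. The unavoidable price is between 5% and 7% of the classifier's advantage over chance, and this price is the same at every training fraction.

## Appendix A. Open problems

- We do not have a closed form for $K_*$.
- The construction uses balanced classes and a known $\Sigma$. The sharp trade-off without these conditions remains open.
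- Our power bound does not cover procedures that violate (A1) or (A2).
- It would be useful to find a simple learner that comes close to the bound with few splits.

## Appendix B. Technical proofs

Unless stated otherwise, we work under $\mu_0=\mu_1=0$. Let $Z$ be the matrix with rows $(Z_1,\dots,Z_n)=(-X_1,\dots,-X_m,Y_1,\dots,Y_m)$, and let $y\in\{-1,1\}^n$ be the vector of labels. The rows are independent standard Gaussian vectors.

### B.1 Supporting lemmas

We use two standard facts about centered jointly Gaussian variables (Janson, 1997, Chapters 3 and 4).

- **(W1)** The expectation of a product of Wick products is a sum over the pairings of all variables that have no pair inside one factor. Each pairing contributes the product of its covariances.
- **(W2)** If $\mathcal G$ is generated by variables in the same Gaussian space, then $\mathbb E[:\!V_1\cdots V_j\!:\mid\mathcal G]=\ :\!\mathbb E[V_1|\mathcal G]\cdots\mathbb E[V_j|\mathcal G]\!:$.

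Put $A_{ij}=Z_i^\top Z_j/\sqrt d$. For an injective labeling $\ell$ of a tree by $\{1,\dots,n\}$, let $A_\ell$ be the product of $A_{\ell(u)\ell(u')}$ over its edges $uu'$. For $t\in\mathcal T$ and $\tau\in\mathcal O$, define
$$G_t=n^{-|t|/2}\sum_\ell A_\ell,\qquad P^{(i)}_\tau=n^{-(|\tau|-1)/2}\sum_{\ell:\ \ell(\mathrm{root})=i}A_\ell.$$
Since all degrees are odd, $A_\ell$ is odd in every row that it uses. The part of $G_t$ that is odd in $Z_1$ is therefore $n^{-1/2}\sum_{u\in t}P^{(1)}_{t,u}$. Direct calculation also gives
$$n^{-1/2}\sum_iP^{(i)}_{t,u}=G_t,\qquad \|G_{\mathsf e}-\sqrt2\,U_n\|_2=O(n^{-1/2}).$$

**Lemma B.1.** *Every finite family of the $P_\tau^{(1)}$ converges in distribution, with all moments, to the corresponding family of the $H_\tau$. In the same sense, the $G_t$ converge to independent variables $G_t^\infty\sim\mathcal N(0,\mathrm{aut}(t))$.*

*Proof.* Expand $\mathbb E\prod_kP^{(1)}_{\tau_k}$, and let $p$ be the total number of non-root vertices. The normalization is $n^{-p/2}$, and the individual expectations are bounded. By oddness, a term vanishes unless each label other than 1 occurs in an even number of factors. Terms with fewer than $p/2$ such labels contribute $o(1)$ in total. It remains to consider perfect matchings of the non-root vertices across different factors. Each is realized by $n^{p/2}(1+o(1))$ labelings.

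As $d\to\infty$, any fixed collection of the $A_{ij}$, $i<j$, converges with all moments to independent standard Gaussians. Under a matching, each edge occurs at most twice. The matching therefore contributes 1 in the limit if every edge occurs twice, and 0 otherwise.

If every edge occurs twice, then neighbors of matched vertices are matched to each other. By connectivity, the matching pairs whole root subtrees through isomorphisms. Two copies of $\sigma$ can be paired in $\mathrm{aut}(\sigma)$ ways. By (W1), the limit is $\mathbb E\prod_kH_{\tau_k}$.

For trees whose root has one child, the limit is Gaussian, so convergence in distribution follows. Any other $P^{(1)}_\tau$ differs from the corresponding Hermite polynomial in these variables by a term whose second moment tends to zero. For the $G_t$, the same count pairs whole trees and gives Gaussian moments. ∎

The next lemma is the standard second-moment analysis of the spherical mixture.

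**Lemma B.2.** *Suppose that $h_n\to h$ and that $(T_n,U_n)\Rightarrow(T,U)$ under the null. Then*
$$\bar{\mathbb E}\chi(T_n)\to\mathbb E[\chi(T)e^{hU-h^2/2}]$$
*for bounded continuous $\chi$. Under (A2), this also holds for $\chi(x)=x$.*

*Proof.* Let $\Lambda_n$ be the likelihood ratio of the mixture, and let $\theta,\theta'$ be independent copies of $\delta/2$. A coordinate of a uniform unit vector is sub-Gaussian with variance proxy $1/d$. Hence
$$\mathbb E_0\Lambda_n^2=\mathbb Ee^{n\theta^\top\theta'}\le e^{n^2\|\theta\|^4/(2d)}=e^{h_n^2}.$$
Under the mixture, $U_n\Rightarrow\mathcal N(h,1)$. For bounded continuous $\psi$, expanding the square now gives
$$\limsup_n\|\Lambda_n-\psi(U_n)\|_2\le\|e^{hU-h^2/2}-\psi(U)\|_2.$$
The right side can be made arbitrarily small. Both claims follow by replacing $\Lambda_n$ with $\psi(U_n)$ and applying the Cauchy–Schwarz inequality. ∎

For $\rho\in(0,1)$, let $\mathsf N_\rho$ be the operator that averages a function of $Z$ after multiplying the rows by independent random signs of mean $\rho$. Put $c_\rho^2=\max_{k\ge1}k\rho^{2k}$.

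**Lemma B.3.** *We have $\mathsf N_\rho G_t=\rho^{|t|}G_t$. If $R_i$ is odd in $Z_i$ for each $i$, then $\|\mathsf N_\rho\sum_iR_i\|_2^2\le c_\rho^2\sum_i\|R_i\|_2^2$.*

*Proof.* Decompose $L^2$ orthogonally into the spaces of functions that are odd in the rows of a set $S$ and even in the other rows. On this space $\mathsf N_\rho$ acts as multiplication by $\rho^{|S|}$. The component of $R_i$ in it vanishes unless $i\in S$. Apply the Cauchy–Schwarz inequality to the $|S|$ remaining components. ∎

The last lemma handles the unknown midpoint of the two means. Let $\Pi$ be conditional expectation given $(I-yy^\top/n)Z$.

**Lemma B.4.** *For each $t\in\mathcal T$, we have $\|G_t-\Pi G_t\|_2^2=O(1/n)$.*

*Proof.* By the Gaussian Poincaré inequality, the left side is at most the expected squared length of
$$n^{-1/2}\sum_iy_i\nabla_{Z_i}G_t=n^{-(|t|+1)/2}\sum_{u\in t}\sum_\ell y_{\ell(u)}R_{u,\ell},\qquad R_{u,\ell}=\nabla_{Z_{\ell(u)}}A_\ell.$$
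Fix $u$. The vector $R_{u,\ell}$ has bounded second moment and is odd in $Z_{\ell(u')}$ for every $u'\ne u$. Split it into its mean over $Z_{\ell(u)}$ and a remainder.

Remainders with different label sets are orthogonal, so their sum has second moment $O(n^{|t|})$. The mean does not depend on the label $\ell(u)$. Since $\sum_iy_i=0$, summing $y_{\ell(u)}$ over the available labels gives $O(1)$. Orthogonality over the other label sets then gives second moment $O(n^{|t|-1})$. ∎

### B.2 Proof of Theorem 3.1 (lower bound)

**Part 1. Reduction to one bounded function.** Choose $n'\le n$ with $n'/n\to\kappa$ such that all training sets have fewer than $n'$ points. By (1), $T_n/\sqrt n$ is a convex combination of terms $\{C(Z_j)-C(-Z_i)\}/2$, where $C$ does not depend on rows $i$ and $j$.

Let $G$ be a symmetric square-integrable function of the rows. Exchanging rows $i$ and $j$ shows that such a term has the same inner product with $G$ as $\{C(Z_j)-C(-Z_j)\}/2$. Relabel the rows so that $j$ becomes 1 and the training rows lie in $\{2,\dots,n'\}$. Then average over the terms and the auxiliary randomness. This gives a function $f_n(Z_1,\dots,Z_{n'})$, odd in $Z_1$ and bounded by one, such that
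$$\mathbb E[T_nG]=\sqrt n\,\mathbb E[f_nG]\quad\text{for every such }G.$$

Take $G=G_t$. Only its part that is odd in $Z_1$ contributes. Labelings that use a row beyond $n'$ contribute zero, by oddness in that row. Writing $P'_\tau$ for $P^{(1)}_\tau$ with $n'$ in place of $n$, we obtain
$$\mathbb E[T_nG_t]=(n'/n)^{(|t|-1)/2}\sum_{u\in t}\mathbb E[f_nP'_{t,u}].\tag{5}$$

**Part 2. The limiting classifier.** Pass to a subsequence along which $\mathbb E[f_nP'_\tau]$ converges, say to $\beta_\tau$, for every $\tau\in\mathcal O$. By Lemma B.1, every finite linear combination satisfies
$$\Big|\sum c_\tau\beta_\tau\Big|\le\lim_n\mathbb E\Big|\sum c_\tau P'_\tau\Big|=\mathbb E\Big|\sum c_\tau H_\tau\Big|.$$
The Hahn–Banach theorem in $L^1$ gives a function $f$ with $|f|\le1$ and $\mathbb E[fH_\tau]=\beta_\tau$. Taking its odd part, we may assume that $f\in\mathcal F$.

**Part 3. Variance and slope.** Along a further subsequence, $(T_n,(G_t)_t)\Rightarrow(T,(G_t^\infty)_t)$. By (A2) and Lemma B.1, the products $T_nG_t$ are uniformly integrable. Thus (5) gives
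$$\mathbb E[TG_t^\infty]=\kappa^{(|t|-1)/2}Df(t).$$
By Bessel's inequality, $v=\mathbb ET^2\ge Q_\kappa(f)$.

Put $U=G^\infty_{\mathsf e}/\sqrt2$. Since (A1) holds along every sequence of directions, it holds under the mixture. By Lemma B.2, the law of $T$ tilted by $e^{hU-h^2/2}$ is $\mathcal N(bh,v)$. Hence
$$\mathbb E[Te^{hU-h^2/2}]=bh\quad\text{for all }h\ge0.$$
This argument can be started from any subsequence, so Lemma B.2 also yields (2). Differentiating at $h=0$ gives
$$b=\mathbb E[TU]=\sqrt{2\kappa}\,\mathbb E[fW_\bullet].$$
Therefore $\mathbb E[fW_\bullet]=r\sqrt{2/\pi}$. Since $\mathbb E|W_\bullet|=\sqrt{2/\pi}$, we get $r\le1$. Moreover $f$ is feasible in (3), so $v\ge V_\kappa(r)$. ∎

### B.3 Proof of Theorem 4.1 (attainment)

**Part 1. The learner.** Let $f$ attain the minimum in (3), and put $f_\tau=\mathbb E[fH_\tau]/\mathrm{aut}(\tau)$. Fix $\rho\in(0,1)$ and an integer $L\ge2$, and define
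$$F=\sum_{|\tau|\le L}f_\tau H_\tau,\qquad\varepsilon_L=\|F-f\|_2.$$
Write $n'=2m'$. Given $n'-2$ training points and a query point, the learner proceeds as follows.

1. Center these $n'-1$ points at their mean. Add to all of them one common draw from $\mathcal N_d(0,I/(n'-1))$.
2. Multiply each training point by its label. Then multiply each of the $n'-1$ points by an independent sign of mean $\rho$.
3. Evaluate $\sum_{|\tau|\le L}f_\tau P_\tau$ on these points, with the query as root and with $n'$ in the normalization.
4. Predict $+1$ if this score exceeds an independent uniform variable on $[-1,1]$, and $-1$ otherwise.

The learner is equivariant. Its mean prediction given a score $x$ is $\mathrm{clip}(x)=\max(-1,\min(1,x))$.

We use fresh randomness for each split. There are at least $m^2$ splits, so the variance of $T_n$ given the data is at most $n/m^2=o(1)$. It suffices to study $\bar T_n=\mathbb E[T_n\mid Z]$.

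**Part 2. Leave-pair-out.** Suppose first that $n'=n$. Let $F^{(i)}=\sum_{|\tau|\le L}f_\tau P_\tau^{(i)}$, and let $F^{(i,-j)}$ omit the labelings that use $j$. Let $y^{(j)}$ be $y$ with entry $j$ set to zero. Step 1 resamples the component of $Z$ along $y^{(j)}$, where $j$ is the other held-out point. Let $\Pi_j$ be the conditional expectation that integrates out this component. Since the score is odd in the query, (1) becomes
$$\bar T_n=\frac1m\sum_{j=1}^n\Pi_j\mathsf N_\rho\Big[n^{-1/2}\sum_{i:\,y_i\ne y_j}\mathrm{clip}(F^{(i,-j)})\Big].\tag{6}$$

Each labeling uses at most $L$ rows, so symmetry and orthogonality give $\|F^{(i)}-F^{(i,-j)}\|_2^2=O(1/n)$. By Lemma B.1,
$$\|\mathrm{clip}(F^{(i,-j)})-F^{(i)}\|_2\to\|\mathrm{clip}(F)-F\|_2\le\varepsilon_L.$$
The difference on the left is odd in $Z_i$. By Lemma B.3, replacing $\mathrm{clip}(F^{(i,-j)})$ with $F^{(i)}$ changes (6) by at most $2c_\rho\varepsilon_L+o(1)$ in $L^2$.

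After this replacement, $\Pi_j$ acts on a polynomial of degree at most $2L$, whose norm is bounded by Lemma B.3. By (W2), $\Pi_j$ and $\Pi$ act on each Wiener chaos as tensor powers of two projections. These projections differ by $O(n^{-1/2})$ in operator norm. We may therefore replace $\Pi_j$ with $\Pi$ at a cost of $o(1)$, which leaves $\Pi\mathsf N_\rho n^{-1/2}\sum_iF^{(i)}$.

A rooted tree $\tau$ with underlying tree $t$ arises from $\mathrm{aut}(t)/\mathrm{aut}(\tau)$ choices of root. Hence
$$n^{-1/2}\sum_iF^{(i)}=\sum_{|t|\le L}\frac{Df(t)}{\mathrm{aut}(t)}G_t.$$
Lemmas B.3 and B.4 now give
$$\limsup_n\Big\|\bar T_n-\sum_{|t|\le L}\rho^{|t|}\frac{Df(t)}{\mathrm{aut}(t)}G_t\Big\|_2\le2c_\rho\varepsilon_L.\tag{7}$$

**Part 3. General training fractions.** In general, $\bar T_n$ equals $\sqrt{n/n'}$ times the average of the statistics (6) over all balanced subsamples of size $n'$. A given set of $|t|$ labels lies in a random such subsample with probability $\kappa^{|t|}+o(1)$, uniformly over the set. Different label sets are orthogonal. So the average of the subsample versions of $G_t$ is $\kappa^{|t|/2}G_t+o(1)$ in $L^2$. By (7),
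$$\limsup_n\Big\|T_n-\sum_{|t|\le L}\rho^{|t|}\kappa^{(|t|-1)/2}\frac{Df(t)}{\mathrm{aut}(t)}G_t\Big\|_2\le\frac{2c_\rho\varepsilon_L}{\sqrt\kappa}.\tag{8}$$

**Part 4. Concluding the proof.** Choose $\rho_k\uparrow1$ and then $L_k\uparrow\infty$ such that $c_{\rho_k}\varepsilon_{L_k}\to0$. Let $k$ grow sufficiently slowly with $n$. By (8) and Lemma B.1, (A2) holds, and $(T_n,U_n)$ converges under the null to a centered Gaussian pair with
$$\mathrm{Var}(T)=Q_\kappa(f)=V_\kappa(r),\qquad\mathrm{Cov}(T,U)=2r\sqrt{\kappa/\pi}=b.$$
By equivariance, the law of $(T_n,U_n)$ depends on the means only through $\|\delta\|$, so it equals its law under the mixture. Lemma B.2 then gives (A1). If $V_\kappa(r)=b^2$, then $T=bU$ almost surely. Applying Lemma B.2 to $T_n-bU_n$ proves the last claim. ∎

### B.4 Proof of Theorem 5.1 (formula for the threshold)

**Part 1. Duality.** Put $a=r\sqrt{2/\pi}$. By (3), $\mathrm{eff}_\kappa(r)=1$ exactly when some $f\in\mathcal F$ has $Df(\mathsf e)=2a$ and $Df(t)=0$ for all other $t$. This condition does not involve $\kappa$.

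For a finitely supported $c:\mathcal T\to\mathbb R$, extend $c$ to $\mathcal O$ by forgetting the root. Define
$$\gamma_c=\sum_{\tau\in\mathcal O}\frac{c(\tau)}{\mathrm{aut}(\tau)}H_\tau,\qquad\text{so that}\qquad\mathbb E[f\gamma_c]=\sum_{t\in\mathcal T}\frac{c(t)Df(t)}{\mathrm{aut}(t)}.$$
The supremum of this expression over $\mathcal F$ is $\mathbb E|\gamma_c|$.

The set $D(\mathcal F)$ is convex and compact in the product space $\mathbb R^{\mathcal T}$, whose continuous linear functionals are finitely supported. By the separation theorem, the required $f$ exists if and only if $a\,c(\mathsf e)\le\mathbb E|\gamma_c|$ for every such $c$. It remains to prove that
$$K':=\sup_{c\ne0}\frac{c(\mathsf e)}{\mathbb E|\gamma_c|}=K_*.$$

**Part 2. Proof that $K'\le K_*$.** The function $\gamma_c$ is an odd polynomial in finitely many of the standard Gaussians $\xi_\sigma=W_\sigma/\sqrt{\mathrm{aut}(\sigma)}$. For $\sigma,\sigma'\in\mathcal E$, let $\sigma*\sigma'\in\mathcal T$ be the tree formed by joining their roots with an edge. Gaussian integration by parts gives
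$$B_{\sigma\sigma'}:=\mathbb E\Big[\frac{H_\sigma}{\sqrt{\mathrm{aut}(\sigma)}}\frac{\partial\gamma_c}{\partial\xi_{\sigma'}}\Big]=\frac{c(\sigma*\sigma')}{\sqrt{\mathrm{aut}(\sigma)\,\mathrm{aut}(\sigma')}}.$$
Thus $B$ is symmetric and has finitely many nonzero entries.

The derivatives of $\gamma_c$ are even functions, so Parseval's identity gives $M=B^2$. Since $H_\bullet=1$, the vector $\nu$ is the column of $B$ indexed by $\bullet$. Therefore
$$J(\gamma_c)=\big((B^2)^{1/2}\big)_{\bullet\bullet}\ge B_{\bullet\bullet}=c(\mathsf e).$$
By (4), $c(\mathsf e)\le K_*\mathbb E|\gamma_c|$.

**Part 3. Proof that $K_*\le K'$.** Let $g$ be as in (4). After rotating and discarding unused coordinates, we may assume that $M=\mathrm{diag}(\lambda_1^2,\dots,\lambda_N^2)$ with all $\lambda_k>0$. The functions $p_k=\partial_kg/\lambda_k$ are then even and orthonormal. For $t\in\mathcal T$, define
$$c(t)=\sum_{k}\ \prod_{e}\lambda_{k(e)}^{-1}\ \prod_{u\in t}\mathbb E\Big[\Big(\prod_{e\ni u}\partial_{k(e)}\Big)g(z)\Big],\tag{9}$$
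where $k$ ranges over all maps from the edges $e$ of $t$ to $\{1,\dots,N\}$. In particular $c(\mathsf e)=J(g)$. We will show that the series $\gamma_c$ converges in $L^2$ and satisfies $\mathbb E|\gamma_c|\le\mathbb E|g|$.

Let $\Gamma$ be the linear isometry that sends $H_\sigma$ to $W_\sigma$ for $\sigma\in\mathcal E$. We construct Gaussian vectors $V^{(s)}\in\mathbb R^N$, linear in $W$, with covariance matrices $S_s\preceq I$. Start from $V^{(0)}=0$. With $z$ independent of $W$, define for every polynomial $\psi$
$$\psi^{[s]}=\mathbb E\big[\psi\big(V^{(s)}+(I-S_s)^{1/2}z\big)\mid W\big],\qquad\text{and set}\quad V_k^{(s+1)}=\Gamma(p_k^{[s]}).$$
This is well defined because $p_k^{[s]}$ is even in $W$. The argument of $\psi$ is a standard Gaussian vector. Jensen's inequality therefore gives $S_{s+1}\preceq\mathbb E[pp^\top]=I$, as well as
$$\|g^{[s]}\|_2\le\|g\|_2,\qquad\mathbb E|g^{[s]}|\le\mathbb E|g|.\tag{10}$$

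The Hermite expansion of $\psi$ and (W2) give
$$\psi^{[s]}=\sum_{j\ge0}\frac1{j!}\sum_{k_1,\dots,k_j}\mathbb E[\partial_{k_1}\cdots\partial_{k_j}\psi]\ :\!V^{(s)}_{k_1}\cdots V^{(s)}_{k_j}\!:.$$
Suppose that the root of $\tau$ has subtrees $\sigma_1,\dots,\sigma_j$. For $s\ge1$, (W1) yields
$$\mathbb E[\psi^{[s]}H_\tau]=\sum_{k_1,\dots,k_j}\mathbb E[\partial_{k_1}\cdots\partial_{k_j}\psi]\prod_{i=1}^j\mathbb E[p_{k_i}^{[s-1]}H_{\sigma_i}].$$
Also $\psi^{[0]}=\mathbb E\psi$ is constant. Unrolling this recursion produces one factor $\lambda_k^{-1}$ per edge and one mean derivative of $g$ per vertex, as in (9). Thus $\mathbb E[g^{[s]}H_\tau]$ equals $c(\tau)$ if $\tau\in\mathcal O$ has height at most $s$, and equals zero otherwise.

By (10), the series $\gamma_c$ converges in $L^2$, is the limit of $g^{[s]}$, and satisfies $\mathbb E|\gamma_c|\le\mathbb E|g|$. Restrict $c$ to trees with at most $L$ vertices and let $L\to\infty$. This gives $J(g)=c(\mathsf e)\le K'\mathbb E|g|$. ∎

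### B.5 Proof of Theorem 5.2 (bounds on the constant)

Both bounds use the Mills ratio $w(x)=\bar\Phi(|x|)/\phi(x)$, which decreases in $|x|$ from $w(0)=\sqrt{\pi/2}$. For $\zeta\sim\mathcal N(0,1)$,
$$\mathbb Ew(\zeta)=\sqrt{2/\pi},\qquad\mathbb Ew(\zeta)^2=\log2.\tag{11}$$
The first identity is $2\int_0^\infty\bar\Phi=\mathbb E|\zeta|$. For the second, polar coordinates give the classical formula
$$\bar\Phi(x)^2=\frac1\pi\int_0^{\pi/4}e^{-x^2/(2\sin^2\theta)}\,d\theta\qquad(x\ge0).$$
Hence $2\int_0^\infty\bar\Phi^2/\phi=2\int_0^{\pi/4}\tan\theta\,d\theta=\log2$.

**Part 1. The lower bound on $K_*$.** Take $N=1$ and let $g$ be the odd function with $g'=1.4-w>0$. Its Hermite truncations converge in $L^2$ together with their derivatives, so (4) applies to it. By (11),
$$\nu=1.4-\sqrt{2/\pi},\qquad M=\nu^2+\log2-2/\pi,$$
$$\mathbb E|g|=\mathbb E[wg']=1.4\sqrt{2/\pi}-\log2.$$
These give $J(g)>0.5600$ and $\mathbb E|g|<0.4239$. Hence $K_*>1.321$.

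**Part 2. A criterion for an upper bound.** Suppose that $a>0$ and that a bounded function $k$ on $\mathbb R^2$ satisfies
$$k(x,x')+k(x',x)=2a\ \text{ a.e.},\qquad\mathbb Ek(x,\zeta)^2\le w(x)^2\ \text{ for all }x.\tag{12}$$
We claim that $K_*\le1/a$.

Let $g$ be as in (4). We may assume that $M$ is invertible. The law of $g(z)$ is symmetric and absolutely continuous, with support $\mathbb R$. Put $x(s)=\Phi^{-1}(\mathbb P\{g(z)\le s\})$, so that $x(g(z))$ is standard Gaussian. For an independent copy $z'$ of $z$, define
$$R(s)=\mathbb E\big[k\big(x(s),x(g(z'))\big)\,M^{-1/2}\nabla g(z')\big].$$
The coordinates of $M^{-1/2}\nabla g$ are orthonormal. Bessel's inequality and (12) give $\|R(s)\|\le w(x(s))$.

The variable $\nabla g(z)^\top M^{-1/2}\nabla g(z')$ is symmetric in $(z,z')$ and has mean $J(g)$. Using the first condition in (12), then Gaussian integration by parts, and then Fubini's theorem, we get
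$$aJ(g)=\mathbb E\big[\nabla g(z)^\top R(g(z))\big]=\mathbb E\Big[z^\top\int_0^{g(z)}R(s)\,ds\Big]=\int_{\mathbb R}R(s)^\top\mathbb E\big[z\,\mathbb I\{g(z)>s\}\big]\,ds.$$
Among sets of a given Gaussian measure, a half-space maximizes the integral of a linear function. So the last expectation has length at most $\phi(x(s))$. Therefore
$$aJ(g)\le\int_{\mathbb R}\bar\Phi(|x(s)|)\,ds=\int_{\mathbb R}\mathbb P\{g(z)>|s|\}\,ds=\mathbb E|g(z)|,$$
which proves the claim.

**Part 3. Construction of $k$.** Put $c=0.075$ and $q=\mathbb P(|\zeta|>3)\in(0.00269,0.0027)$. Since $w(3)^2>0.09$, we may define
$$\eta(x)=\sqrt{w(x)^2-c}\quad(|x|\le3),\qquad a=\mathbb E\big[\eta(\zeta)\,\big|\,|\zeta|\le3\big].$$
By (11), $a<1$. Set
$$k(x,x')=\begin{cases}a+\eta(x)-\eta(x')&\text{if }|x|,|x'|\le3,\\ 2a\,\mathbb I\{|x'|>|x|\}&\text{otherwise.}\end{cases}$$
The first condition in (12) is immediate.

Next we show that $a>0.743$. Divide the range of $|\zeta|$ into six intervals. The function $w\mapsto\sqrt{w^2-c}$ is concave. On each interval, the conditional mean of $\eta$ is therefore at least the chord of this function, evaluated at the conditional mean of $w$. That mean is explicit, because $\int_x^\infty\bar\Phi=\phi(x)-x\bar\Phi(x)$. The last two rows below are rounded down.

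| Interval | 0–0.5 | 0.5–1 | 1–1.5 | 1.5–2 | 2–2.5 | 2.5–3 |
|---|---|---|---|---|---|---|
| $w$ at right end | 0.8764 | 0.6557 | 0.5158 | 0.4214 | 0.3543 | 0.3046 |
| Mean of $w$ | 1.0506 | 0.7638 | 0.5880 | 0.4725 | 0.3922 | 0.3338 |
| Probability | 0.3829 | 0.2997 | 0.1836 | 0.0881 | 0.0330 | 0.0097 |
| Chord value | 1.0129 | 0.7117 | 0.5189 | 0.3834 | 0.2786 | 0.1869 |

Summing the products of the last two rows gives $(1-q)a>0.7411$. Hence $a>0.743$.

It remains to check the second condition in (12). For $|x|\le3$, (11) gives
$$\begin{aligned}\mathbb Ek(x,\zeta)^2&=4a^2q+(1-q)\big\{\eta(x)^2+\mathrm{Var}(\eta(\zeta)\mid|\zeta|\le3)\big\}\\&\le4a^2q+w(x)^2-c+\log2-(1-q)(c+a^2)\\&=w(x)^2+\log2-(2-q)c-(1-5q)a^2.\end{aligned}$$
This is less than $w(x)^2$, since $(2-q)c+(1-5q)a^2>0.694>\log2$.

For $x>3$, we have $\mathbb Ek(x,\zeta)^2=8a^2\bar\Phi(x)$, so it suffices that $8\phi(x)^2\le\bar\Phi(x)$. This follows from $\bar\Phi(x)\ge\phi(x)/(x+1/x)$, because $8\phi(x)(x+1/x)<0.12$ for $x\ge3$. The case $x<-3$ is symmetric.

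Thus (12) holds, and $K_*<1/0.743<1.346$. ∎

### B.6 Proof of Proposition 5.1 (shape of the curve)

At $r=1$, the only feasible function in (3) is $f=\mathrm{sign}(W_\bullet)$. Its coefficients vanish except on stars rooted at the center. Let $\beta_j=\mathbb E[\mathrm{sign}(\zeta)\mathrm{He}_j(\zeta)]$, where $\mathrm{He}_j$ is the monic Hermite polynomial of degree $j$.

A star with $j\ge3$ leaves contributes $\kappa^j\beta_j^2/j!$ to $Q_\kappa(f)$. The edge contributes $2\kappa\beta_1^2$, where $\beta_1^2=2/\pi$. Sheppard's formula for the correlation of Gaussian signs gives $\sum_j\kappa^j\beta_j^2/j!=(2/\pi)\arcsin\kappa$. Hence
$$V_\kappa(1)=\frac2\pi(\kappa+\arcsin\kappa),$$
which yields the stated value. Using $r\,\mathrm{sign}(W_\bullet)$ in (3) shows that $V_\kappa(r)$ is finite for all $r$.

Finally, put $\Delta(r)=\{V_\kappa(r)-4\kappa r^2/\pi\}^{1/2}$. This is the minimum of a weakly lower semicontinuous seminorm over an affine slice of the weakly compact convex set $\mathcal F$. So $\Delta$ is convex and lower semicontinuous on $[0,1]$, and hence continuous. By Theorem 5.1 it vanishes exactly on $[0,r_*]$, where $r_*>0$. Convexity then implies that $\Delta(r)/r$ is strictly increasing on $[r_*,1]$. The result follows from
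$$\mathrm{eff}_\kappa(r)^{-2}=1+\frac{\pi\Delta(r)^2}{4\kappa r^2}.\qquad∎$$

## References

Bayati, M., Lelarge, M. and Montanari, A. (2015). Universality in polytope phase transitions and message passing algorithms. *Ann. Appl. Probab.* 25.

Bourgain, J. and Brezis, H. (2003). On the equation div $Y=f$ and application to control of phases. *J. Amer. Math. Soc.* 16.

Du, H., Liu, Z., Li, X. and Guo, B. (2026). How wrong can the standard error of cross-validation be? Sharp bounds for fitting, choosing, and testing on the same labels. arXiv:2612.42377.

Friedman, J. H. (2004). On multivariate goodness-of-fit and two-sample testing. Technical report, Stanford Linear Accelerator Center.

Gagnon-Bartsch, J. and Shem-Tov, Y. (2019). The classification permutation test. *Ann. Appl. Stat.* 13. arXiv:1611.06408.

Gerber, P. R., Han, Y. and Polyanskiy, Y. (2023). Minimax optimal testing by classification. arXiv:2306.11085.

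Haussler, D., Littlestone, N. and Warmuth, M. K. (1994). Predicting $\{0,1\}$-functions on randomly drawn points. *Inform. and Comput.* 115.

Janson, S. (1997). *Gaussian Hilbert Spaces.* Cambridge University Press.

Jones, C. and Pesenti, L. (2024). Fourier analysis of iterative algorithms. arXiv:2404.07881.

Kim, I., Ramdas, A., Singh, A. and Wasserman, L. (2021). Classification accuracy as a proxy for two-sample testing. *Ann. Statist.* 49. arXiv:1602.02210.

Lopez-Paz, D. and Oquab, M. (2017). Revisiting classifier two-sample tests. *ICLR.* arXiv:1610.06545.

Montanari, A. and Wein, A. S. (2022). Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation. arXiv preprint.

Nachum, I., Urbanke, R. and Weinberger, T. (2026). Minimax limits of k-fold cross-validation via majority. arXiv:2605.25859.

Pintelas, E. (2026). The variance of cross-validation in the proportional regime: exact laws and critical learners. arXiv:2612.41595.

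Rosenblatt, J. D., Benjamini, Y., Gilron, R., Mukamel, R. and Goeman, J. (2021). Better-than-chance classification for signal detection. *Biostatistics* 22. arXiv:1608.08873.
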